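# A Short Proof of Fast Local Search for Clustering with Grid Partitions and Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search gives constant approximations for Euclidean $k$-means and $k$-median, but evaluating its swaps on all $n$ points in $\mathbb{R}^d$ is expensive. Huang, Zhang, Cui, Wang and Feng obtained expected running times $\tilde O(nd+\sqrt n k^4)$ and $\tilde O(nd+k^4)$ for $k$-means under distributional assumptions, and $\tilde O(nd+\sqrt n k^3)$ for $k$-median. We give one short proof of all three results. A greedy procedure on shifted grids splits the data into $\tilde O(k)$ groups. One random point is kept from each group, and local search runs on these points with uniformly random candidates. For both objectives, this yields a constant approximation in expectation in expected time $\tilde O(nd+k^2)$, with no assumption on the data. The proof is self-contained. It needs no tree embedding, distance-based sampling, bandit analysis or coreset theorem.

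## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centers minimizing the sum of distances, or squared distances, from the data points to their nearest centers. Local search is a standard method for both. Arya et al. [1] and Kanungo et al. [15] showed that repeatedly exchanging centers leads to a constant approximation, and Gupta and Tangwongsan [10] simplified the analysis. Lattanzi and Sohler [16] obtained time linear in $n$ with their LS++ algorithm, which draws the incoming center by $D^2$-sampling. Bhattacharya et al. [2] showed that uniformly random candidates suffice if the number of steps is nearly linear in the number of candidates.

These algorithms evaluate swaps on the whole dataset, so their running times contain the product $nk$. Huang et al. [12] recently removed this product in Euclidean space. They draw candidates from a dynamic tree embedding or a Metropolis-Hastings chain, and compare swaps by a bandit procedure or a collision-based sum estimator. For $k$-means, they assume that the cost changes of swaps are sub-Gaussian. Their $\tilde O(nd+k^4)$ bound also restricts the sizes and tails of the optimal clusters.

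As noted in [12], coresets provide another route. The construction of Draganov et al. [7], followed by LS++, takes $\tilde O(nd+k^3d)$ time. This route is quick to state, but its full proof combines an aspect ratio reduction, tree embeddings, the analysis of $k$-means++, the sensitivity sampling theorem and the analysis of LS++. Hu et al. [11] bound sensitivities directly through the heavy cells of nested random grids, and Charikar et al. [4] start from a one-dimensional projection. Both still invoke the sensitivity sampling theorem. The almost-linear algorithms of [8, 13] have an $n^{1+\varepsilon}$ term, so they do not give the bounds of [12] for small $k$.

Our goal is a short proof from first principles. There are two obstacles: finding a useful incoming center, and evaluating a swap without reading the dataset. A single sample, drawn before the search starts, overcomes both.

### 1.1 Our Contribution

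Let $z=1$ for $k$-median and $z=2$ for $k$-means. The proof has three steps.

1. **Partition.** We greedily form groups $G$ with $|G|\operatorname{diam}(G)^z\le\tau$, where $\tau$ is about $OPT/(k\log n)$. Counting the points left after each round shows that there are $\tilde O(k)$ groups.
2. **Sample.** We keep one uniform point from each group, with weight $|G|$. The sampled cost is unbiased, which takes care of the optimal solution. For all other solutions we only need to rule out severe underestimates, and one exponential moment does this.
3. **Swap.** The sample has $\tilde O(k)$ points, so $\tilde O(k)$ uniformly random candidates suffice. Each is evaluated in $\tilde O(k)$ time.

**Theorem 1.** *For both $k$-means and $k$-median, there is a local search algorithm that, on every set of $n$ points in $\mathbb{R}^d$, returns $k$ centers of expected cost $O(1)\cdot OPT$ in expected time $\tilde O(nd+k^2)$.*

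Theorem 1 implies Theorems 1, 2 and 3 of [12], whose approximation guarantees are also in expectation. Table 1 compares the proofs.

Table 1: Constant approximations and the main tools behind them. Every row also uses dimension reduction and a single-swap analysis.

| Ref | Objective | Assumption | Running time | Tools |
|---|---|---|---|---|
| [12, Thm. 1] | $k$-means | Sub-Gaussian | $\tilde O(nd+\sqrt nk^4)$ | Dynamic tree embedding, rejection sampling, bandits |
| [12, Thm. 2] | $k$-means | Sub-Gaussian, cluster sizes and tails | $\tilde O(nd+k^4)$ | Metropolis-Hastings, bandits |
| [12, Thm. 3] | $k$-median | None | $\tilde O(nd+\sqrt nk^3)$ | Dynamic tree embedding, rejection sampling, sum estimation |
| [7] with [16] | Both | None | $\tilde O(nd+k^3d)$ | Tree embeddings, $k$-means++, sensitivity sampling |
| This paper | Both | None | $\tilde O(nd+k^2)$ | Counting grid cells, an exponential moment |

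Our contribution is the proof. Essentially the same running time can be obtained by applying [2] to the coreset of [7] after dimension reduction.

Several ingredients are borrowed. Uniform sampling inside parts of small diameter is due to Chen [5]. Weighing a grid cell's population against its side length goes back to Frahling and Sohler [9]. The closest constructions to ours are those of Braverman et al. [3] and Hu et al. [11], and we use their observation that few shifted cells lie near an optimal center. Step 3 is the randomized local search of [2], analyzed with the test swaps of [10]. Evaluating all swaps on one fixed batch also appears in [6]. The simplification lies in Lemmas 3 and 5: capping $|G|\operatorname{diam}(G)^z$ for each group separately makes the cell hierarchy, the sensitivities and two-sided concentration unnecessary.

## 2 Preliminary

Let $P\subset\mathbb{R}^d$ be a set of $n$ points, let $1\le k<n$, and fix $z\in\{1,2\}$. We write $\delta(p,C)$ for the Euclidean distance from $p$ to the nearest point of $C$, and $\delta^z(P,C)=\sum_{p\in P}\delta^z(p,C)$. Let $C^*\subset\mathbb{R}^d$ be an optimal set of $k$ centers and $OPT=\delta^z(P,C^*)$. Set $h=\lfloor\log_2n\rfloor+1$, so that $n<2^h$ and $\ln n\le h$.

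The notation $\tilde O$ hides polylogarithmic factors in $n$ and $d$ only. Real arithmetic, including floors and square roots, takes unit time, as does drawing a uniform or Gaussian variable.

**Fact 1.** *For every nonempty finite $S\subset\mathbb{R}^d$, there is $O\subseteq S$ with $1\le|O|\le k$ and $\delta^z(s,O)\le4\delta^z(s,C^*)$ for all $s\in S$.*

Indeed, move each $c\in C^*$ to its nearest point $c'\in S$. Then $\delta(s,c')\le\delta(s,c)+\delta(c,c')\le2\delta(s,c)$.

We use two preprocessing steps, both proved in Appendix A. The first is the Johnson-Lindenstrauss transform [14], in a form suited to expected costs.

**Lemma 1.** *Let $\Pi$ be an $8h\times d$ matrix with independent $\mathcal N(0,1/(8h))$ entries. Suppose an algorithm selects $C\subseteq P$ so that, given $\Pi$, the expectation of $\delta^z(\Pi P,\Pi C)$ is at most $\alpha$ times the optimal cost of $\Pi P$. Then $E[\delta^z(P,C)]\le64\alpha\,OPT$.*

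The second finds the scale of the instance. It is a deterministic variant of the crude estimate in [7].

**Lemma 2.** *In $\tilde O(nd)$ time one can compute $L>0$ and a set $C_0\subseteq P$ of $k$ centers with $L\le OPT\le\delta^z(P,C_0)\le4dn^3L$.*

## 3 The GridLS Algorithm

Algorithm 1 partitions the data (steps 1–3), samples it (step 4), and swaps centers using only the sample (steps 5–7). We apply it after the projection of Lemma 1. This section states the lemmas for each stage, and Appendices B and C prove them.

---

**Algorithm 1** GridLS$(P,k)$

**Input:** A set $P\subset\mathbb{R}^d$ and an integer $k$.
**Output:** A set $C\subseteq P$ of $k$ centers.

1. Compute $L$ and $C_0$ by Lemma 2. Set $C=C_0$ and $\tau=L/(kh)$.
2. $\mathcal G=$ Grid-Partition$(P,\tau)$, using fresh randomness.
3. **if** $|\mathcal G|>56d^3h^2k$ **then** double $\tau$ and go to step 2.
4. Independently draw a uniform point $s_G$ from each $G\in\mathcal G$. Let $S$ be the set of these $m=|\mathcal G|$ points, and define $F(A)=\sum_{G\in\mathcal G}|G|\,\delta^z(s_G,A)$.
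5. **repeat** steps 6–7 for $T=\lceil2m\ln(4dn^3)\rceil$ iterations:
6. &emsp;Draw $u$ uniformly from $S$.
7. &emsp;**if** $u\notin C$ **then** add $u$ to $C$, and remove the $v\in C$ (possibly $u$) that minimizes $F(C\setminus\{v\})$.
8. **return** $C$.

---

### 3.1 Grid Partition

Algorithm 2 first collects large groups from fine grids, and then smaller groups from coarser grids. The grids need not be nested.

---

**Algorithm 2** Grid-Partition$(P,\tau)$

**Input:** A set $P\subset\mathbb{R}^d$ and a threshold $\tau>0$.
**Output:** A partition $\mathcal G$ of $P$.

1. **for** $i=h-1,h-2,\dots,0$ **do**
2. &emsp;Lay a grid of side $\ell_i=(\tau/2^i)^{1/z}/\sqrt d$, shifted by a uniform vector in $[0,\ell_i)^d$.
3. &emsp;**while** some cell has at least $2^i$ ungrouped points, make $2^i$ of them a new group.
4. **return** the set $\mathcal G$ of groups.

---

After round $i$, every cell holds fewer than $2^i$ ungrouped points. Few cells are near $C^*$, and few points are far from it. The next round can therefore form only a few groups.

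**Lemma 3.** *Algorithm 2 runs in $\tilde O(nd)$ time. It partitions $P$ into groups with $|G|\operatorname{diam}(G)^z\le\tau$, and $E[|\mathcal G|]\le h(6k+8d^3OPT/\tau)$.*

**Lemma 4.** *Steps 1–3 of Algorithm 1 take expected time $\tilde O(nd)$, and the final threshold satisfies $E[\tau]\le4OPT/(kh)$.*

### 3.2 Sample-Based Center Swap

If a group is far from the centers, all its points have nearly the same cost. If it is close, its contribution to $F$ is $O(\tau)$. In neither case can it cause a large underestimate.

**Lemma 5.** *Fix a partition of $P$ whose groups satisfy $|G|\operatorname{diam}(G)^z\le\tau$, and draw $F$ as in step 4. Then $E[F(A)]=\delta^z(P,A)$ for each fixed center set $A$, and*
$$E\Big[\max_{A\subseteq P,\,|A|=k}\big(\delta^z(P,A)-4F(A)\big)\Big]\le16\tau k\ln n.$$

The maximum covers every solution the search can visit, so the same sample can be used in every step.

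**Lemma 6.** *Fix $S$, $F$ and a set $O\subseteq S$ with $1\le|O|\le k$. Steps 5–7 take $\tilde O(m(m+k)d)$ time and end with $E[F(C)]\le82F(O)+F(C_0)/(4dn^3)$.*

Theorem 1 follows by combining Lemmas 4, 5 and 6, as shown at the end of Appendix C.

## 4 Conclusion and Limitations

One elementary argument gives all three guarantees of [12], without their distributional assumptions and with a smaller dependence on $k$. We prove those theorems with a different algorithm, and make no claim about the particular algorithms of [12]. Our sample is a weak, one-sided kind of coreset, whereas [12] avoids coresets for practical reasons. Our constants and logarithmic factors are large, and we have not evaluated the algorithm experimentally.

# Technical Appendices

## A Preprocessing

**Proof of Lemma 1.** Let $t=2h$. For distinct $p,q\in P$, the ratio $X=\|\Pi p-\Pi q\|^2/\|p-q\|^2$ is distributed as $\chi^2_{4t}/(4t)$. In particular, $\Pi$ is almost surely injective on $P$. The moments of the chi-squared distribution give
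$$E[X^t]=\prod_{j=0}^{t-1}\frac{4t+2j}{4t}\le2^t,\qquad E[X^{-t}]=\prod_{j=1}^{t}\frac{4t}{4t-2j}\le2^t.$$
Let $Y\ge1$ be the largest of all the ratios and their reciprocals. There are fewer than $n^2\le2^t$ of these, so $E[Y^t]\le4^t$. By Jensen's inequality, $E[Y^2]\le16$.

The projection changes the cost of any center set contained in $P$ by a factor of at most $Y$. By Fact 1 with $S=P$, the optimal cost of $\Pi P$ is thus at most $4Y\,OPT$. Hence $E[\delta^z(P,C)\mid\Pi]\le4\alpha Y^2OPT$, and we take the expectation over $\Pi$. □

**Proof of Lemma 2.** Sort the values in each coordinate, and call the interval between two consecutive distinct values a *gap*. For $\gamma>0$, cut $\mathbb{R}^d$ into boxes by a hyperplane through the midpoint of each gap of length at least $\gamma$, perpendicular to that gap's axis.

The number of nonempty boxes can be computed by sorting in $\tilde O(nd)$ time. It is nonincreasing in $\gamma$, and equals $n>k$ at the smallest gap length. By binary search over the fewer than $nd$ gap lengths, find the largest one, $\gamma$, that gives more than $k$ nonempty boxes.

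Points in different boxes are at least $\gamma$ apart, and two such points share a nearest center in $C^*$. Therefore $OPT\ge L:=(\gamma/2)^z$.

Now cut only the gaps strictly longer than $\gamma$. By the choice of $\gamma$, at most $k$ boxes are nonempty. Two data points in one box differ by at most $n\gamma$ in each coordinate. Form $C_0$ by taking a data point from each nonempty box and padding to $k$ points. Then $\delta^z(P,C_0)\le n(\sqrt d\,n\gamma)^z\le4dn^3L$. □

## B Grid Partition

**Proof of Lemma 3.** Each of the $h$ rounds sorts the points by cell, in $\tilde O(nd)$ time. A group formed in round $i$ has $2^i$ points and diameter at most $\sqrt d\,\ell_i=(\tau/2^i)^{1/z}$. Round $0$ groups all remaining points.

Let $n_i$ be the number of points still ungrouped after round $i$, and let $r=\ell_i/(2d)$. We count these points in two classes.

- *Points farther than $r$ from $C^*$.* There are at most $OPT/r^z\le2^i\cdot4d^3OPT/\tau$ of them.
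- *Points within distance $r$ of $C^*$.* These lie in $k$ fixed cubes of side $\ell_i/d$. Independently in each coordinate, the grid cuts such a cube once with probability $1/d$, and otherwise not at all. So the cube meets $(1+1/d)^d<3$ cells in expectation. Each cell retains fewer than $2^i$ ungrouped points.

Hence
$$E[n_i]\le2^i\,(3k+4d^3OPT/\tau).$$
Round $i-1$ forms at most $n_i/2^{i-1}$ groups, which is at most $6k+8d^3OPT/\tau$ in expectation. The first round forms at most one group, since $n<2^h$. Summing over the $h$ rounds proves the lemma. □

**Proof of Lemma 4.** Let $\tau^*=OPT/(kh)$. For $\tau\ge\tau^*$, Lemma 3 gives $E[|\mathcal G|]\le14d^3h^2k$. By Markov's inequality, step 3 then rejects with probability at most $1/4$.

By Lemma 2, the doubling sequence starts at or below $\tau^*$ and reaches a value $\tau_1\in[\tau^*,2\tau^*)$ within $O(\log(nd))$ terms. The algorithm tries $2^j\tau_1$ with probability at most $4^{-j}$. The expected number of trials is therefore $O(\log(nd))$, and
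$$E[\tau]\le\tau_1+\sum_{j\ge1}4^{-j}2^j\tau_1=2\tau_1\le4\tau^*.\qquad\square$$

## C Sample-Based Center Swap

**Proof of Lemma 5.** Fix a center set $A$ and a group $G$, and let $X=|G|\,\delta^z(s_G,A)$. Its mean is $\mu=\delta^z(G,A)$, so summing over the groups gives $E[F(A)]=\delta^z(P,A)$. We claim that
$$E\big[e^{(\mu-4X)/(16\tau)}\big]\le1.\tag{1}$$
For $p,q\in G$, the triangle inequality gives $\delta^z(p,A)\le2\delta^z(q,A)+2\operatorname{diam}(G)^z$. So if $x$ is the smallest possible value of $X$, then $x\le X\le2x+2\tau$ always.

- If $x\ge\tau$, then $\mu\le4x\le4X$ always, and (1) holds.
- If $x<\tau$, then $X\le4\tau$ always. Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $E[e^{-X/(4\tau)}]\le1-\mu/(8\tau)\le e^{-\mu/(16\tau)}$, which is (1).

Let $Z_A=(\delta^z(P,A)-4F(A))/(16\tau)$. The samples are independent, so multiplying (1) over the groups gives $E[e^{Z_A}]\le1$. There are at most $n^k$ sets $A\subseteq P$ of size $k$. By Jensen's inequality,
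$$E\big[\max_AZ_A\big]\le\ln E\Big[\sum_Ae^{Z_A}\Big]\le k\ln n.\qquad\square$$

**Proof of Lemma 6.** Consider one iteration with current centers $C$. For $o\in O$, let $\eta(o)$ be a nearest center in $C$. As in [10], we choose centers $v_o\in C$ such that each center is chosen at most twice, and $v_o\ne\eta(o')$ whenever $o'\ne o$.

To do so, set $v_o=\eta(o)$ if $o$ is the only preimage of $\eta(o)$. Suppose $t$ points of $O$ remain. They have at most $t/2$ images, so at least $k-(|O|-t)-t/2\ge t/2$ centers have no preimage. Assign the remaining points to these centers, at most two to each.

Let $C_o=(C\setminus\{v_o\})\cup\{o\}$. Fix $s\in S$, with nearest points $c_s\in C$ and $o_s\in O$ at distances $a$ and $b$, respectively. There are three cases for $o$.

- If $o=o_s$, then $\delta(s,C_o)\le b$.
- If $o\ne o_s$ and $v_o\ne c_s$, then $\delta(s,C_o)\le a$.
- If $o\ne o_s$ and $v_o=c_s$, then $\eta(o_s)\in C_o$. Thus $\delta(s,C_o)\le b+\delta(o_s,\eta(o_s))\le b+\delta(o_s,c_s)\le a+2b$.

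The last case occurs at most twice, so
$$\sum_{o\in O}\big(\delta^z(s,C_o)-a^z\big)\le b^z-a^z+2\big((a+2b)^z-a^z\big)\le41b^z-\tfrac12a^z.$$
Here the middle expression equals $5b-a$ for $z=1$. For $z=2$ it equals $9b^2+8ab-a^2$, and $8ab\le a^2/2+32b^2$. Summing over $S$ with the weights $|G|$ gives
$$\sum_{o\in O}\big(F(C_o)-F(C)\big)\le41F(O)-\tfrac12F(C).\tag{2}$$

Let $C'$ be the centers after the iteration. We always have $F(C')\le F(C)$. If $u=o\in O$, we also have $F(C')\le F(C_o)$: either $o\notin C$ and $C_o$ is an option in step 7, or $o\in C$ and $C_o\subseteq C=C'$. Each $o$ is drawn with probability $1/m$, so (2) gives
$$E[F(C')\mid C]-82F(O)\le\Big(1-\frac1{2m}\Big)\big(F(C)-82F(O)\big).$$
Iterating $T$ times and using $(1-\frac1{2m})^T\le1/(4dn^3)$ proves the cost bound.

For the running time, each sample point keeps its costs to the current centers in a balanced search tree. Building these trees takes $\tilde O(mkd)$ time, and adding or removing a center takes $\tilde O(md)$ time. Removing $v$ affects only the sample points whose nearest center is $v$, and each of them moves to its second nearest center. One pass over $S$ therefore evaluates all $k+1$ removals in $\tilde O(m+k)$ time. Since $T=\tilde O(m)$, the total is $\tilde O(m(m+k)d)$. □

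**Proof of Theorem 1.** We first bound the cost of Algorithm 1 on an arbitrary input. Condition on the final $\tau$ and $\mathcal G$. For each outcome of the sample, Fact 1 gives $O\subseteq S$ with $F(O)\le4F(C^*)$. The sets $C^*$ and $C_0$ do not depend on the sample, so Lemma 6, the unbiasedness of $F$ and Lemma 2 give
$$E[F(C)\mid\tau,\mathcal G]\le328\,OPT+\frac{\delta^z(P,C_0)}{4dn^3}\le329\,OPT.$$
The output $C$ is a $k$-subset of $P$. By Lemmas 5 and 4,
$$E[\delta^z(P,C)]\le4E[F(C)]+16k\ln n\cdot E[\tau]\le(1316+64)\,OPT.$$

The complete algorithm computes $\Pi P$ in $\tilde O(nd)$ time, runs Algorithm 1 on it, and returns the corresponding points of $P$. By Lemma 1 with $\alpha=1380$, its expected cost is $O(1)\cdot OPT$.

The projected dimension is $8h=O(\log n)$. Steps 1–4 thus take expected time $\tilde O(n)$ by Lemma 4. Step 3 guarantees $m=O(k\log^5n)$, so steps 5–7 take $\tilde O(k^2)$ time by Lemma 6. The total expected time is $\tilde O(nd+k^2)$. □
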